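# Neighborly Polytopes and Uniformly Stable Solution of Underdetermined Linear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a $d\times n$ matrix of rank $d<n$, and let $P$ be the convex hull of its signed columns. Donoho proved that $\ell^1$ minimization finds every solution of $y=Ax$ with at most $k$ nonzeros exactly when $P$ has $2n$ vertices and is $k$-neighborly. We keep this hypothesis, with $k\ge2$, and strengthen the conclusion. The price is polynomially many linear programs in place of one.

First, recovery becomes stable, with constants independent of the matrix and of $n$. Let $\sigma_s(x)$ be the $\ell^1$ distance from $x$ to the vectors with $s$ nonzeros. From $Ax$ we compute every coordinate of an arbitrary $x$ to within $\sigma_{k-1}(x)$, and the constant 1 is optimal. We obtain accuracy $2\sigma_k(x)$ unless the $k$ largest magnitudes of $x$ agree to within that amount. Some such exception is unavoidable, and a list of at most $n/k$ candidates covers it with accuracy $10\sigma_k(x)$. Under the same hypothesis, $\ell^1$ minimization can err by $(n-2k)\sigma_k(x)$ in a single coordinate.

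Second, exact recovery extends beyond $k$ nonzeros when the smallest nonzeros are small enough. With Gaussian magnitudes, and with sites and signs chosen by an opponent, we recover $k+c\max(\sqrt k,\,k^2/n)$ nonzeros with probability tending to one as $k\to\infty$. With fast geometric decay we reach $2k-1$ nonzeros.

**Key Words and Phrases:** Centrally Neighborly Polytopes. Polar Polytopes. $\ell^1$ Minimization. Null Space Property. Instance Optimality. List Decoding.

## 1 Introduction

Let $A$ be a $d\times n$ matrix of rank $d<n$, with columns $a_1,\dots,a_n$. The standard way to look for a sparse solution of $Az=y$ is the linear program

$$(P_1)\qquad \min\|z\|_1\ \text{ subject to } Az=y.$$

Its value $Q(y)$ is a norm on $\mathbf R^d$, whose unit ball is the polytope $P=\operatorname{conv}(\pm a_1,\dots,\pm a_n)$.

We call $P$ *$k$-neighborly* if the $2n$ points $\pm a_i$ are distinct vertices, and any $k$ of them containing no antipodal pair form the vertex set of a proper face. (The introduction of [4] counts $k+1$ vertices. Its Lemma 3.2 and its proofs count $k$, as we do.) The main theorem of Donoho [4] says:

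> $P$ is $k$-neighborly if and only if every $x$ with at most $k$ nonzeros is the unique solution of $(P_1)$ with $y=Ax$.

This statement concerns exactly sparse vectors and exact data, and it stops at $k$. For $(P_1)$ both limitations are real, as Section 6 shows. Our purpose is to get past them without assuming anything more about $A$.

Write $x_1^*\ge x_2^*\ge\dots\ge x_n^*$ for the sorted magnitudes of $x$, and put $\sigma_s(x)=\sum_{l>s}x_l^*$. For an observation $y=Ax+e$, put

$$E_s=\sigma_s(x)+Q(e).$$

**Theorem 1** *Let $P$ be $k$-neighborly, $k\ge2$. From $A$ and $y$, using $O(n^2)$ linear programs of size $O(nd)$, one can compute vectors $D,\hat x,x^\sharp\in\mathbf R^n$ and a list $\mathcal L$ of at most $n/k$ vectors. They satisfy the following for every $x$ and $e$ with $y=Ax+e$.*

- **[a]** *$\|D-x\|_\infty\le E_{k-1}$ and $\|\hat x-x\|_1\le(2k-1)E_{k-1}$.*
- **[b]** *$\|x^\sharp-x\|_\infty\le2E_k$, provided that $x_1^*-x_k^*>2E_k$ or $E_k=0$.*
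- **[c]** *Some member of $\mathcal L$ lies within $10E_k$ of $x$ in $\ell^\infty$.*

The case $E_k=0$ of [b] is exact recovery of all vectors with at most $k$ nonzeros. The constant in the first bound of [a] is optimal, and the constant in the second is optimal within a factor 2. The proviso in [b] cannot be dropped, and the list in [c] cannot be made shorter than $n/(k+1)$ in general. Section 6 proves these claims for all decoders, efficient or not.

To go beyond $k$ nonzeros, we remove the penalty from a set $T$ of coordinates:

$$(P_T)\qquad \min\|z_{T^c}\|_1\ \text{ subject to } Az=y.$$

**Theorem 2** *Let $P$ be $k$-neighborly. Let $x$ have $K=k+j$ nonzeros, $1\le j\le k-1$, and let $y=Ax$. In each of the following cases, $x$ is the unique solution of $(P_T)$ for the stated set $T$.*

- **[a]** *Suppose that*
$$x^*_{m+1}>2\,\sigma_{k-1+\lceil m/2\rceil}(x),\qquad m=0,\dots,2j-1.$$
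*Build $T$ from the empty set in $2j$ steps, each time adding an index that makes the value of $(P_T)$ smallest.*
- **[b]** *Suppose that, for some integers $0\le s<k$ and $1\le t\le K$,*
$$\frac{2(n-k)}{k-s}\,\sigma_s(x)\le\Big(\frac t2-j\Big)x_t^*.$$
*Let $T$ index the $t$ largest magnitudes of a solution of $(P_1)$.*

### 1.1 Corollaries

The conditions of Theorem 2 involve the magnitudes of $x$ only. The sites and signs are unrestricted, and for common amplitude distributions the conditions hold with high probability.

**Corollary 1.1** *Let $W>0$ be a random variable with a density. Suppose that $\mathrm{Prob}\{W\ge1\}\ge1/2$, and that for some $b\in(0,1]$ we have $\mathrm{Prob}\{W\le u\}\ge bu$ for all $0\le u\le1$. Let $P$ be $k$-neighborly, and put*

$$J=\Big\lfloor\max\Big(\frac{\sqrt{bk}}5,\ \frac{bk^2}{256\,n}\Big)\Big\rfloor .$$

*Let $k<K\le k+J$, and draw $K$ independent copies of $W$. With probability at least $1-e^{-J/2}-e^{-k/18}$, every $x$ having these as its nonzero magnitudes is the unique sparsest solution of $Az=Ax$. Moreover, it is found from $A$, $Ax$ and $K$ by $O(nk)$ linear programs.*

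After rescaling, Gaussian and uniform amplitudes qualify with $b=1/2$.

Suppose that $k=\rho n$, the regime emphasized in [4]. Then *every* $\rho n$-neighborly polytope allows recovery of $\lfloor(\rho+\rho^2/512)n\rfloor$ nonzeros with Gaussian magnitudes, with exponentially small failure probability. In the coding scheme of [4, Section 8], these are gross errors of random size whose sites and signs are chosen maliciously.

Faster decay allows a larger gain.

**Corollary 1.2** *Let $P$ be $k$-neighborly, and let $x$ have $k+j$ nonzeros, $1\le j\le k-1$. Suppose that $x^*_{l+1}\le qx_l^*$ for all $l$, where $0<q<1$ and $2q^{k-j}<1-q$. Then the procedure of Theorem 2[a] recovers $x$.*

Any $q<1/3$ allows $2k-1$ nonzeros. For fixed $\epsilon\in(0,1)$ and large $k$, the slow decay $q=1-2\log k/(\epsilon k)$ already allows $\lfloor(2-\epsilon)k\rfloor$ nonzeros.

### 1.2 Other Routes to Stability and to More Nonzeros

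The usual stability theorem assumes a quantitative null space property: $\|h_S\|_1\le\gamma\|h_{S^c}\|_1$ for all $h\in\ker A$ and $|S|\le k$, with $\gamma<1$. It bounds the $\ell^1$ error of $(P_1)$ by $2\frac{1+\gamma}{1-\gamma}\sigma_k(x)$ [5, Theorem 4.12]. Neighborliness supplies some $\gamma<1$, but $\gamma$ may be arbitrarily close to 1. Lowering the order to $k-1$ yields only a constant proportional to $n-k$; see Lemma 3.3 and Section 6.

Cohen, Dahmen and DeVore [3] showed that stable decoders exist under a weaker null space condition. For a $k$-neighborly polytope their theorem gives $\ell^1$ error at most $2k\,\sigma_{k-1}(x)$. Their decoder minimizes $\sigma_{k-1}$ over all solutions, which is a combinatorial problem. Theorem 1[a] reaches this accuracy in polynomial time. The efficiently verifiable conditions of Juditsky and Nemirovski [7] also give stability, but for $n\ge2d$ they can hold only when $k=O(\sqrt d)$.

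The program $(P_T)$ is due to Vaswani and Lu [11], and Wang and Yin [12] combined it with iterative detection of the support. Khajehnejad, Xu, Avestimehr and Hassibi [8] showed that a two-step reweighted method improves the weak threshold of Gaussian matrices, for amplitude laws with enough mass near zero. Theorem 2[b] follows their plan, but applies to every neighborly matrix and every signed support. Herzet, Drémeau and Soussen [6] used decay to improve greedy methods under a coherence hypothesis, and Theorem 2[a] is in that spirit.

Plumbley [10] brought the polar polytope into sparse recovery. Taking the midpoint of an interval is a standard device in optimal recovery [9], where the interval is the set of feasible values of the unknown. Here it is the image of a facet of the polar polytope. Lists of sparse solutions were studied in [1], and our pruning of the list is of the kind used in list-decodable estimation [2].

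### 1.3 Contents

Section 2 records two standard consequences of neighborliness. Section 3 proves Theorem 1, Section 4 proves Theorem 2, and Section 5 derives the corollaries. Section 6 shows what cannot be improved.

## 2 Preliminaries

In Sections 2–5, $P$ is $k$-neighborly. We write $x_S$ for the vector equal to $x$ on $S$ and zero elsewhere. Given $x$, fix an ordering of its coordinates by decreasing magnitude, and let $I_s$ consist of the first $s$ indices. Thus $\sigma_s(x)=\|x_{I_s^c}\|_1$.

The polar polytope is

$$P^\circ=\{w:\ |\langle w,a_l\rangle|\le1\text{ for all }l\}.$$

It is compact, and $|\langle w,v\rangle|\le Q(v)$ for all $w\in P^\circ$ and $v\in\mathbf R^d$.

Take a set $S$ of $k$ indices, with signs $\epsilon_l$. The face with vertices $\epsilon_la_l$, $l\in S$, has an exposing functional. So there is a $w\in P^\circ$ with

$$\langle w,a_l\rangle=\epsilon_l\quad(l\in S),\qquad |\langle w,a_l\rangle|<1\quad(l\notin S).\tag{2.1}$$

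Let $0\ne h\in\ker A$, and choose $\epsilon_l$ so that $\epsilon_lh_l=|h_l|$ on $S$. Expanding $\langle w,Ah\rangle=0$ shows that $h_{S^c}\ne0$, and then that

$$\|h_S\|_1<\tfrac12\|h\|_1,\qquad |S|\le k.\tag{2.2}$$

This is the null space property. Conversely, (2.2) implies that $(P_1)$ recovers all vectors with at most $k$ nonzeros [5, Theorem 4.5], and hence that $P$ is $k$-neighborly [4]. We use this converse only for the examples in Section 6.

By (2.2), any $2k$ columns are linearly independent, so $n>2k$.

We also need (2.2) with weights. Let $\lambda\in[0,1]^n$ with $\sum_l\lambda_l\le k$. The sum $\sum_l\lambda_l|h_l|$ is at most the sum of the $k$ largest $|h_l|$. Therefore

$$\sum_l\lambda_l|h_l|<\tfrac12\|h\|_1,\qquad 0\ne h\in\ker A.\tag{2.3}$$

## 3 Stability

### 3.1 Basic Insights

The minimizer of $(P_1)$ may be very sensitive to $y$, but the *value* of such a program is 1-Lipschitz in the norm $Q$. We therefore read the coordinates of $x$ from optimal values.

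The vertex $a_i$ of $P$ corresponds to the facet $\Phi_i=\{w\in P^\circ:\langle w,a_i\rangle=1\}$ of the polar. Put

$$u_i(y)=\max_{w\in\Phi_i}\langle w,y\rangle,\qquad D_i=\tfrac12\big(u_i(y)-u_i(-y)\big).$$

Thus $D_i$ is the midpoint of the interval $\{\langle w,y\rangle:w\in\Phi_i\}$. It costs two linear programs.

**Lemma 3.1 (Midpoints).** *Let $y=Ax+e$, and let $B$ be a set of $k-1$ indices not containing $i$. Then*

$$|D_i-x_i|\le\|x_{(B\cup\{i\})^c}\|_1+Q(e).$$

**Proof.** Put $y_0=x_ia_i+Ax_B$. For $w\in\Phi_i$ we have $\langle w,\pm y_0\rangle\le\pm x_i+\|x_B\|_1$. For either sign, (2.1) applied to $B\cup\{i\}$ gives a $w\in\Phi_i$ attaining equality. Hence

$$u_i(\pm y_0)=\pm x_i+\|x_B\|_1,$$

and the midpoint for $y_0$ is exactly $x_i$. Replacing $y_0$ by $y$ moves each endpoint of the interval by at most $Q(y-y_0)$. This is at most $\|x_{(B\cup\{i\})^c}\|_1+Q(e)$. □

The second insight is that an unpenalized coordinate uses up only half a unit of neighborliness. Let $F(U)$ denote the value of $(P_U)$.

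**Lemma 3.2 (Free Coordinates).** *Let $U$ and $B$ be disjoint, with $|U|+2|B|\le2k$.*

- **[a]** *If $x$ is supported in $U\cup B$ and $y=Ax$, then $x$ is the unique solution of $(P_U)$.*
- **[b]** *For arbitrary $x$ and $y=Ax+e$,*
$$\big|F(U)-\|x_B\|_1\big|\le\|x_{(U\cup B)^c}\|_1+Q(e).$$

**Proof.** Put $R=(U\cup B)^c$. Apply (2.3) with $\lambda=1$ on $B$, $\lambda=1/2$ on $U$, and $\lambda=0$ on $R$. It gives $\|h_B\|_1<\|h_R\|_1$ for every nonzero $h\in\ker A$. In the setting of [a], therefore,

$$\|(x+h)_{U^c}\|_1\ge\|x_B\|_1-\|h_B\|_1+\|h_R\|_1>\|x_B\|_1=\|x_{U^c}\|_1.$$

This proves [a].

By [a], the value of $(P_U)$ for the right-hand side $Ax_{U\cup B}$ is $\|x_B\|_1$. Adding $v$ to the right-hand side changes the value by at most $Q(v)$. Taking $v=Ax_R+e$ gives [b]. □

For comparison, and for use in Section 4, we record what neighborliness gives for $(P_1)$ itself.

**Lemma 3.3** *Let $0\le s<k$ and $y=Ax$. Every solution $z$ of $(P_1)$ satisfies*

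$$\|z-x\|_1\le\frac{2(n-k)}{k-s}\,\sigma_s(x).$$

**Proof.** Put $h=z-x$, $I=I_s$ and $\theta=(k-s)/(n-s)$. Apply (2.3) with $\lambda=1$ on $I$ and $\lambda=\theta$ elsewhere. This gives

$$\|h_I\|_1\le(1-2\theta)\|h_{I^c}\|_1.$$

From $\|z\|_1\le\|x\|_1$ we get $\|h_{I^c}\|_1\le\|h_I\|_1+2\sigma_s(x)$. Hence $\|h_{I^c}\|_1\le\sigma_s(x)/\theta$, and so $\|h\|_1\le2(1-\theta)\sigma_s(x)/\theta$. This is the stated bound. □

### 3.2 Main Result, Order $k-1$

We prove Theorem 1[a].

If $i\in I_k$, apply Lemma 3.1 with $B=I_k\setminus\{i\}$. This gives

$$|D_i-x_i|\le E_k\le E_{k-1},\qquad i\in I_k.\tag{3.1}$$

If $i\notin I_{k-1}$, apply it with $B=I_{k-1}$. This gives $|D_i-x_i|\le E_{k-1}-|x_i|$, and hence also

$$|D_i|\le E_{k-1},\qquad i\notin I_{k-1}.\tag{3.2}$$

Together these cases prove $\|D-x\|_\infty\le E_{k-1}$.

Let $\tau$ be the $k$-th largest of the numbers $|D_i|$, and define

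$$\hat x_i=\operatorname{sign}(D_i)\,(|D_i|-\tau)_+ .$$

Then $\hat x$ has at most $k-1$ nonzeros, and $\tau\le E_{k-1}$ by (3.2). On $I_{k-1}$, (3.1) gives $|\hat x_i-x_i|\le E_{k-1}+\tau$. Off $I_{k-1}$, (3.2) gives $|\hat x_i|\le E_{k-1}-\tau$. Therefore

$$\|\hat x-x\|_1\le(k-1)(E_{k-1}+\tau)+(k-1)(E_{k-1}-\tau)+\sigma_{k-1}(x)\le(2k-1)E_{k-1}.\qquad\square$$

### 3.3 Main Result, Order $k$

Write $S=I_k$ and $E=E_k$. By (3.1), $D$ is already accurate to within $E$ on $S$. What remains is to suppress large values of $D$ off $S$. Knowing a single index of $S$ is enough for this.

For $l\ne i$, put $G_{il}=F(\{i\})-F(\{i,l\})$, which is nonnegative. Define $n$ candidates $c^1,\dots,c^n$ by

$$c^i_i=D_i,\qquad c^i_l=\operatorname{sign}(D_l)\min(|D_l|,G_{il})\quad(l\ne i).$$

**Lemma 3.4** *If $i\in S$, then $\|c^i-x\|_\infty\le2E$.*

**Proof.** Coordinate $i$ is covered by (3.1). For the others we use Lemma 3.2[b]. With $U=\{i\}$ and $B=S\setminus\{i\}$, it gives

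$$\big|F(\{i\})-\|x_{S\setminus\{i\}}\|_1\big|\le E.$$

Let $l\notin S$. Take $U=\{i,l\}$ and $B=S\setminus\{i\}$, so that $|U|+2|B|=2k$. Then

$$\big|F(\{i,l\})-\|x_{S\setminus\{i\}}\|_1\big|\le E-|x_l|.$$

Hence $|c^i_l|\le G_{il}\le2E-|x_l|$, and so $|c_l^i-x_l|\le2E$.

Now let $l\in S\setminus\{i\}$. Taking $U=\{i,l\}$ and $B=S\setminus\{i,l\}$ gives $G_{il}\ge|x_l|-2E$. There are two cases.

If $D_lx_l>0$, then (3.1) gives

$$|x_l|-2E\le\min(|D_l|,G_{il})\le|x_l|+E,$$

so $|c_l^i-x_l|\le2E$.

If $D_lx_l\le0$, then $|c^i_l-x_l|\le|D_l|+|x_l|=|D_l-x_l|\le E$. □

**Proof of Theorem 1[b].** Choose $i^\sharp$ to maximize $|D_i|$, and set $x^\sharp=c^{i^\sharp}$. By Lemma 3.4 it suffices to show that $i^\sharp\in S$.

By (3.1), $\max_{i\in S}|D_i|\ge x_1^*-E$. By (3.2), every $l\notin S$ has $|D_l|\le E_{k-1}=x_k^*+E$. So $i^\sharp\in S$ whenever $x_1^*-x_k^*>2E$.

It remains to treat $E=0$ with $x_1^*=x_k^*=\alpha$. If $\alpha=0$, then $D=0$ and $x^\sharp=0=x$.

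Suppose $\alpha>0$, and let $l\notin S$. Apply (2.1) to $l$ together with $k-1$ indices of $S$. The inequality at the remaining index of $S$ is strict, so

$$(k-2)\alpha<u_l(\pm y)\le k\alpha.$$

Hence $|D_l|<\alpha$. On $S$ we have $|D_i|=\alpha$ by (3.1). Again $i^\sharp\in S$. □

**Proof of Theorem 1[c].** Let $r_i$ be the least radius for which the set

$$N_i=\{l:\ \|c^l-c^i\|_\infty\le r_i\}$$

has at least $k$ elements. Go through the indices in order of increasing $r_i$. Keep $i$ if $N_i$ is disjoint from $N_{i'}$ for every $i'$ already kept. Let $\mathcal L$ consist of the candidates kept. By disjointness there are at most $n/k$ of them.

Take any $i\in S$. The $k$ candidates indexed by $S$ all lie within $2E$ of $x$, so $r_i\le4E$. If $i$ is kept, we are done. Otherwise $N_i$ meets $N_{i'}$ for some kept $i'$ with $r_{i'}\le r_i$. Then

$$\|c^{i'}-x\|_\infty\le r_{i'}+r_i+2E\le10E.\qquad\square$$

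The whole construction uses only the $2n$ values $u_i(\pm y)$ and the values $F(U)$ with $|U|\le2$. This completes the proof of Theorem 1.

## 4 Exact Recovery Beyond $k$ Nonzeros

We now prove Theorem 2. Let $S$ be the support of $x$. By Lemma 3.2[a], it is enough to show that

$$|T|+2|S\setminus T|\le2k.\tag{4.1}$$

### 4.1 The Greedy Choice

Let $T_m$ be the set after $m$ steps, and put $p_m=k-1+\lceil m/2\rceil$. We prove by induction that $T_m\subset I_{p_m}$ for $m\le2j$. This is clear for $m=0$.

Suppose it holds for some $m\le2j-1$. Write $p=p_m$ and $B=I_p\setminus T_m$. Then

$$|B|=k-1-\lfloor m/2\rfloor\ge k-j\ge1.$$

For $i\notin I_p$, the set $U=T_m\cup\{i\}$ is disjoint from $B$ and satisfies $|U|+2|B|\le2k$. By Lemma 3.2[b],

$$F(T_m\cup\{i\})\ge\|x_B\|_1-\sigma_p(x).$$

On the other hand, $p\ge m+1$ and $|T_m|=m$, so $B$ contains an index $i_0$ with $|x_{i_0}|\ge x^*_{m+1}$. Since $x$ is feasible,

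$$F(T_m\cup\{i_0\})\le\|x_B\|_1-x^*_{m+1}+\sigma_p(x).$$

The hypothesis $x^*_{m+1}>2\sigma_p(x)$ makes this smaller than the preceding lower bound. So the index chosen lies in $B$, and $T_{m+1}\subset I_{p_m}\subset I_{p_{m+1}}$. This completes the induction.

Finally $p_{2j}=K-1$, so $T=T_{2j}$ is a subset of $S$. The left side of (4.1) equals $2j+2(k-j)=2k$. This proves [a]. □

### 4.2 The Two-Step Choice

Let $z$ be the solution of $(P_1)$ that defines $T$, and put $f=|T\setminus S|$. The sets $T$ and $I_t$ both have $t$ elements, and $I_t\subset S$. So we can pair the indices $l\in T\setminus S$ with distinct indices $i\in I_t\setminus T$.

For each pair we have $x_l=0$ and $|z_l|\ge|z_i|$. Hence

$$|z_l-x_l|+|z_i-x_i|\ge|z_i|+|z_i-x_i|\ge|x_i|\ge x_t^*.$$

Summing over the pairs, and using Lemma 3.3 and the hypothesis,

$$f\,x_t^*\le\|z-x\|_1\le(t/2-j)\,x_t^*.$$

As $x_t^*>0$, we get $f\le t/2-j$. Therefore

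$$|T|+2|S\setminus T|=t+2(K-t+f)\le2K-2j=2k.$$

This proves [b]. □

## 5 Corollaries

**Proof of Corollary 1.1.** Since $K>k$, we have $J\ge1$. Recall that $n>2k$. The definition of $J$ then gives $k\ge25$, $2J\le k/3$ and $u:=4J/(bK)\le1$.

The number of magnitudes that are at most $u$ is binomial, with mean at least $4J$. By the Chernoff bound, it is at least $2J$ except with probability $e^{-J/2}$. By Hoeffding's inequality, at least $K/3$ of the magnitudes are at least 1, except with probability $e^{-K/18}$.

Assume both events. Since $K\le k+J$,

$$\sigma_{k-J}(x)\le\sigma_{K-2J}(x)\le2Ju\le\frac{8J^2}{bk},\qquad x_l^*\ge1\quad(l\le K/3).$$

Put $j=K-k\le J$. There are two cases.

*Case $J\le\sqrt{bk}/5$.* For every $m\le2j-1$,

$$2\sigma_{k-1+\lceil m/2\rceil}(x)\le2\sigma_{k-J}(x)\le\tfrac{16}{25}<1\le x^*_{m+1}.$$

So Theorem 2[a] applies.

*Case $J\le bk^2/(256n)$.* Take $s=k-J$ and $t=\lceil k/4\rceil\le K/3$. Here $j\le J\le k/16$, so

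$$\frac{2(n-k)}{k-s}\,\sigma_s(x)\le\frac{16nJ}{bk}\le\frac k{16}\le\Big(\frac t2-j\Big)x_t^*.$$

So Theorem 2[b] applies.

Next we show that $x$ is almost surely the unique sparsest solution. Let $|S|=K$, $|S'|\le K$ and $S'\ne S$. Pick $i\in S\setminus S'$. Since $K+1\le2k$, the column $a_i$ lies outside the span of the columns in $S'$. So the vectors $x\in\mathbf R^S$ for which $Ax$ lies in that span form a proper subspace.

There are finitely many pairs $S,S'$, and finitely many ways to assign sites and signs to the magnitudes. Since $W$ has a density, almost surely no assignment lies in any of these subspaces.

The algorithm runs both procedures of Theorem 2, with $t=\lceil k/4\rceil$, and returns the sparser output. □

**Proof of Corollary 1.2.** Let $m\le2j-1$ and $p=k-1+\lceil m/2\rceil$. Then $p-m\ge k-j$, so

$$2\sigma_p(x)\le\frac{2x^*_{p+1}}{1-q}\le\frac{2q^{k-j}}{1-q}\,x^*_{m+1}<x^*_{m+1}.$$

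Theorem 2[a] applies. □

## 6 Limits

A *decoder* is an arbitrary map $\Delta:\mathbf R^d\to\mathbf R^n$. Fix $k\ge2$. Two families of examples show how much of Theorem 1 could be improved. In each we specify $\ker A$ and check (2.2).

### 6.1 A Kernel of Dimension One

Let $n>2k$, and let $\ker A$ be spanned by

$$h=(n-2k,1,\dots,1).$$

Then $\|h\|_1=2n-2k-1$, and any $k$ coordinates carry mass at most $n-k-1$. So $P$ is $k$-neighborly.

*The program $(P_1)$ is unstable.* Let $x$ agree with $h$ on the first $k+1$ coordinates and vanish elsewhere. Then $\sigma_k(x)=1$ and $\sigma_{k-1}(x)=2$. The solutions of $Az=Ax$ are the vectors $x-\theta h$, with norms

$$|1-\theta|(n-k)+|\theta|(n-k-1).$$

The unique minimizer is $x-h$. Its error is $n-2k$ in $\ell^\infty$ and $2n-2k-1$ in $\ell^1$.

For this same $x$, Theorem 1[a] gives $\ell^1$ error at most $4k-2$. When $n>2k+3$, Theorem 1[b] gives $\ell^\infty$ error at most 2.

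*The program $(P_1)$ stops at $k$.* Let $x$ be positive on the first $k+1$ coordinates and zero elsewhere. Then $\|x-\theta h\|_1=\|x\|_1-\theta$ for small $\theta>0$. So $(P_1)$ fails at $k+1$ nonzeros, whatever their magnitudes.

*The constant 1 in Theorem 1[a] is optimal.* Suppose that $\|\Delta(Ax)-x\|_\infty\le C\sigma_{k-1}(x)$ for all $x$. Let $x=(n-2k,0,\dots,0)$ and $x'=x-h$. Then $\Delta(Ax')=\Delta(Ax)=x$, while $\sigma_{k-1}(x')=n-k$. Hence

$$C\ge\frac{n-2k}{n-k},$$

which tends to 1 as $n\to\infty$.

*The count $2k-1$ in Corollary 1.2 is the natural limit.* Take $n=2k+1$, so that $h=(1,\dots,1)$. Let $x$ have $2k$ nonzeros, and let $x_i\ne0$. Then $x-x_ih$ is a second solution with at most $2k$ nonzeros.

### 6.2 Many Flat Solutions

Let $n=L(k+1)$ with $L\ge2$, and let $0<\epsilon<1$. Split the coordinates into $L$ blocks of size $k+1$. Let $x^l$ equal $(1,\dots,1,\epsilon)$ on block $l$ and vanish elsewhere. Put

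$$\ker A=\Big\{\sum_l\alpha_lx^l:\ \sum_l\alpha_l=0\Big\}.$$

For a nonzero vector of this form, any $k$ coordinates carry mass at most

$$k\max_l|\alpha_l|\le\frac k2\sum_l|\alpha_l|<\frac{k+\epsilon}2\sum_l|\alpha_l|.$$

The right side is half the total mass, so $P$ is $k$-neighborly. All the vectors $x^l$ have the same image under $A$.

*The proviso in Theorem 1[b] and the list in Theorem 1[c] are needed.* Each $x^l$ has $\sigma_k(x^l)=\epsilon$, and any two are at $\ell^\infty$ distance 1. Given $C$, take $\epsilon<1/(2C)$. A list that contains a point within $C\sigma_k(x^l)$ of every $x^l$ must have at least $L=n/(k+1)$ members. In particular, no single answer achieves a uniform bound at order $k$ for all $x$.

*The $\ell^1$ constant must grow like $k$.* We have $\sigma_{k-1}(x^l)=1+\epsilon$ and $\|x^1-x^2\|_1=2(k+\epsilon)$. So a bound $\|\Delta(Ax)-x\|_1\le C\sigma_{k-1}(x)$ forces

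$$C\ge\frac{k+\epsilon}{1+\epsilon},$$

which tends to $k$ as $\epsilon\to0$.

### 6.3 Discussion

At order $k-1$, the best uniform constant is exactly 1 in $\ell^\infty$ and lies between $k$ and $2k-1$ in $\ell^1$. We have not closed this factor 2.

At a lower order $s\ge1$, applying Theorem 1 with $s+1$ in place of $k$ gives the $\ell^1$ constant $2s+1$. Lemma 3.3 gives $2(n-k)/(k-s)$, which is better when $k-s$ is proportional to $n$ and $s$ is large. So the gain in stability is greatest near the order $k$, and when $n$ is much larger than $k$.

Finally, Theorem 2 depends on the magnitudes of $x$. It makes no claim about vectors with more than $k$ nonzeros of equal size. The constants in Corollary 1.1 have not been optimized.
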